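\documentclass[a4paper,preprint,pre]{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Fill}{\textsf{FILL}}
\newcommand{\Thin}{\textsf{THIN}}
\newcommand{\Poll}{\textsf{POLL}}
\newcommand{\Fetch}{\textsf{FETCH}}
\newcommand{\Next}{\textsf{NEXT}}

\begin{document}

\title{A spin-glass phase in fully asymmetric Boolean networks with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
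Random networks with fully asymmetric connections are generally believed to have no spin-glass phase at positive noise. We prove that such a phase can exist when each site remembers a finite number of its own past states. For every closed interval of noise levels inside $(0,1/2)$ we construct an odd Boolean function of $k$ inputs and $L$ past states. The random network built from this function, with random signs on its links and with all sites started together from independent spins, has vanishing long-time magnetization and a positive time-averaged Edwards--Anderson parameter throughout the interval. The same network is paramagnetic when the noise is close to $1/2$. The infinite-size limit is taken before the long-time limit, the function is purpose-built, and $k$ and $L$ are very large. Networks of balanced functions without memory have no such phase. The proof is self-contained and rests on a hierarchy of error-correcting machines that the network assembles by itself.
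\end{abstract}

\maketitle

\section{Introduction}

Boolean networks (BN) were proposed by Kauffman as a caricature of gene regulation~\cite{Kauffman} and have become a standard test case for the dynamics of disordered systems. Each site reads a few randomly chosen sites, which almost never read it in return. This asymmetry leaves the model without an energy function, but it allows the macroscopic dynamics to be solved~\cite{DP,DGZ}.

It is widely accepted that the asymmetry also prevents spin-glass (SG) order at positive noise. This conclusion was first reached for fully connected models~\cite{HGS,Parisi,CS}. For sparse asymmetric Ising networks, Hatchett \emph{et al.}~\cite{Hatchett} showed that the equation for the Edwards--Anderson parameter $q$ has only the trivial solution. Recent accounts are given in~\cite{Torrisi,FV}. The non-reciprocal spin glasses of~\cite{Lorenzana} are not exceptions, since their couplings remain symmetric within each species.

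Mozeika and Saad~\cite{MS} raised the question for general Boolean functions. Using generating functional analysis (GFA), they found a noise level above which a network of balanced functions cannot be a spin glass, and asked whether any model has an SG phase below it. They also treated sites that read their own past, as in models of the yeast cell cycle~\cite{Li,Szejka}. The GFA then no longer closes on finitely many order parameters, and the long-time behavior was left open.

We show that the answer to their question depends on memory. Without memory there is no SG phase; this is a short calculation. Our main result, Theorem~\ref{thm:main}, is that with finite memory there is one. On any prescribed closed interval of noise levels inside $(0,1/2)$, a suitably constructed function yields an infinite network with $m=0$ and time-averaged $q>0$. The network is autonomous after a simultaneous start, its initial spins are independent of the disorder, and all its sites use the same function. As far as we know, this is the first example of SG order at positive noise in a fully asymmetric random network of finite-state sites.

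The closest earlier work concerns one-dimensional noisy automata. Cirel'son~\cite{Cirelson} stored a bit with a hierarchical rule that varies in space and time. G\'acs~\cite{Gacs86,Gacs01} did so with a homogeneous rule that simulates a more reliable copy of itself; see also~\cite{Gray}. We borrow from G\'acs the idea of self-simulation and the recursive classification of faults. His automaton preserves information that is written coherently into its initial state. Here the random signs scramble the initial state, so order has to be created before it can be preserved. On the other hand, the random graph offers majority voting among independent inputs~\cite{vN}. We use voting to make all sites agree on the next instruction, which removes the need to repair local clocks and block boundaries. Two further borrowed ingredients are codes for unsynchronized users of a common channel~\cite{Massey} and random symmetry breaking~\cite{Luby}. No theorem from these works is assumed.

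Section~\ref{sec:model} defines the model and Section~\ref{sec:GFA} its infinite-size limit. Section~\ref{sec:results} states the results, gives the construction and proves the theorem. Section~\ref{sec:discussion} discusses its scope. Three supporting propositions are proved in the appendices.

\section{Model\label{sec:model}}

There are $N$ spins $S_i(t)\in\{-1,1\}$. Site $i$ draws $k$ inputs $i_1,\dots,i_k$ independently and uniformly, together with $k$ independent unbiased signs $\xi_{ij}$. These form the quenched disorder. All sites are updated in parallel by
\begin{equation}
S_i(t+1)=\eta_i(t)\,\alpha\big(S_i(t-L+1),\dots,S_i(t);\,\xi_{i1}S_{i_1}(t),\dots,\xi_{ik}S_{i_k}(t)\big).\label{eq:dyn}
\end{equation}
The $\eta_i(t)$ are independent, and equal $-1$ with probability $p\le1/2$ and $+1$ otherwise. Equivalently, with probability $2p$ the new spin is \emph{refreshed}, that is, replaced by a fair coin. We write $\rho=1-2p=\tanh\beta$.

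The initial spins are independent of each other and of the disorder, with mean $m(0)$. States at negative times are blank, $S_i(t)=0$. A site can therefore tell the time during its first $L$ steps, and afterwards $\alpha$ is an ordinary Boolean function of $L+k$ variables. We call $\alpha$ \emph{odd} if reversing all its arguments reverses its value. Odd functions are balanced.

The observables are the magnetization $m(t)$, the autocorrelation $C(t,s)$, and the overlap $C_{12}(t)$ of two copies with the same disorder but independent initial spins and noise. They are the site averages of $\overline{\langle S_i(t)\rangle}$, $\overline{\langle S_i(t)S_i(s)\rangle}$ and $\overline{\langle S_i(t)\hat S_i(t)\rangle}$ in the limit $N\to\infty$ at fixed times. The bar is the disorder average, and the brackets average over noise and initial spins. Since $C$ may oscillate, we define the Edwards--Anderson parameter by time averages,
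\begin{equation}
q=\liminf_{T\to\infty}\ \liminf_{\Theta\to\infty}\ \frac1\Theta\sum_{t_w=0}^{\Theta-1}\frac1{T^2}\sum_{t,t'=0}^{T-1}C(t_w+t,t_w+t').\label{eq:q}
\end{equation}
This equals $\lim_{t\to\infty}\lim_{t_w\to\infty}C(t_w+t,t_w)$ whenever the latter exists. As in~\cite{MS}, the paramagnetic (PM) phase has $m=q=0$, and the SG phase has $m=0$ and $q>0$.

\section{Generating functional analysis\label{sec:GFA}}

The sites that can influence $S_i(t)$ form a tree with probability $1-O(k^{2t}/N)$. For $N\to\infty$ the trajectory $\mathbf S$ of a site is therefore distributed as that of the root of the infinite $k$-ary tree evolving by (\ref{eq:dyn}). Its law obeys the GFA equation of~\cite{MS},
\begin{equation}
P(\mathbf S)=P(S(0))\sum_{\mathbf S_1,\dots,\mathbf S_k}\prod_{j=1}^kP(\mathbf S_j)\ \overline{\prod_t\frac{1+\rho\,S(t+1)\,\alpha(\dots,S(t);\{\xi_jS_j(t)\})}{2}}^{\,\xi}.\label{eq:GFA}
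\end{equation}
We work directly on the tree. Let $\alpha$ be odd, and multiply each spin by the product of the signs on its path to the root. This leaves the root unchanged and sets every $\xi$ to $1$. It also makes all initial spins other than that of the root independent and unbiased. To bound $q$ from below it thus suffices to treat $\xi\equiv1$, uniformly over all initial states.

We call a family of events \emph{$\epsilon$-rare} if any $f$ of them occur together with probability at most $\epsilon^f$. Two rules will be used repeatedly.
\begin{itemize}
\item[(R1)] A family that splits into $n$ subfamilies, each $\epsilon$-rare, is $\epsilon^{1/n}$-rare.
\item[(R2)] If every event of a family requires one of $n$ causes, and the causes of type $i$ are $\epsilon_i$-rare, then the family is $\sum_i\epsilon_i^{1/n}$-rare.
\end{itemize}
For (R1), keep the largest subfamily. For (R2), sum over assignments of causes, and bound the minimum of the $n$ resulting estimates by their geometric mean.

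\section{Results\label{sec:results}}

\subsection{Boolean networks without memory}

\begin{proposition}\label{prop:none}
Let each site use a function of its $k$ inputs alone, drawn independently from any distribution on balanced functions. If $p>0$ and $m(t)\to0$, then $q=0$.
\end{proposition}
\begin{proof}
For $t\ne s$ one has $C(t+1,s+1)=F(m(t),m(s),C(t,s))$~\cite{MS}. The polynomial $F$ is $\rho^2$ times the mean of $\alpha(S)\alpha(\hat S)$ over independent pairs $(S_j,\hat S_j)$ with the given means and correlation. Expand $\alpha(S)=\sum_I\hat\alpha_I\prod_{j\in I}S_j$. Then $\hat\alpha_\emptyset=0$ and $\sum_I\hat\alpha_I^2=1$, so
\begin{equation}
|F(0,0,C)|=\rho^2\Big|\sum_{I\neq\emptyset}\overline{\hat\alpha_I^{\,2}}\,C^{|I|}\Big|\le\rho^2|C|.
\end{equation}
Hence $|C(t+1,s+1)|\le\rho^2|C(t,s)|+O(|m(t)|+|m(s)|)$, and $C(t_w+t,t_w)\to0$ for every $t\ge1$.
\end{proof}
This extends the result of~\cite{Hatchett} to all balanced functions. It shows that the tentative SG region in the phase diagram of~\cite{MS} is empty for the memoryless model.

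\subsection{Boolean networks with memory}

\begin{theorem}\label{thm:main}
Let $0<p_1<p_2<1/2$. There are an integer $k$ depending only on $p_1$, an integer $L$, an odd function $\alpha$ and a number $q_0>0$ such that the network (\ref{eq:dyn}) has the following properties for every $m(0)$.
\begin{itemize}
\item[(i)] For every $p\in(0,1/2]$, $m(t)\to0$. If $m(0)=0$, then $m(t)=C_{12}(t)=0$ for all $t$.
\item[(ii)] If $(L+k)(1-2p)<1$, then $q=0$.
\item[(iii)] If $p\in[p_1,p_2]$, then $q\ge q_0$.
\end{itemize}
\end{theorem}

When $m(0)=0$, symmetry gives $\langle S_i(t)\rangle=0$ for every realization of the disorder. The order in (iii) is therefore spontaneous, and cannot be attributed to local fields.

\begin{proof}[Proof of (i) and (ii)]
These parts hold for every odd $\alpha$. The statements for $m(0)=0$ follow from the symmetry just noted. In general, the transformation of Section~\ref{sec:GFA} shows that $m(t)/m(0)$ is half the difference between the means of a root started from $+1$ and one started from $-1$, with the same inputs. The two can be coupled to agree forever after $L$ consecutive refreshes, so $m(t)\to0$.

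For (ii), trace the dependence of the root spin $S(t)$ backwards, stopping at refreshed spins. The trace reaches a time $\le s$ with probability at most $[(L+k)\rho]^{\lfloor(t-s)/L\rfloor}$. Otherwise $S(t)$ is an odd function of fair coins tossed after time $s$. Hence $C(t,s)$ decays exponentially in $t-s$.
\end{proof}

The rest of this section proves (iii). We first describe a machine that acts on subsets of $\mathbb Z$ and simulates a more reliable copy of itself on a larger scale. We then define $\alpha$ so that every chain of first inputs runs this machine, while the other inputs vote on its next instruction. The number of active levels of simulation grows with time. Each new level draws a random pattern, and the spins display the pattern of the highest level. That pattern varies over ever larger distances, so the spins freeze for ever longer times.

\subsubsection{A self-simulating machine}

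An \emph{$\ell$-pattern} is a set of integers (cells), any two of which are at least $\ell$ apart. For $\ell$-patterns define
\begin{equation}
X\ominus Y=\{x\in X:\dist(x,Y)\ge\ell\},\qquad X\sqcup Y=X\cup(Y\ominus X).
\end{equation}
We call $\sqcup$ \emph{merging}, and perform repeated merges in a fixed order.

The machine at scale $\ell$ has $r$ registers holding $\ell$-patterns, a word of $g$ binary flags, and a finite controller whose states are also labeled by words of $g$ bits. Initially the registers are empty and both words are zero. Each controller state prescribes one instruction. The instruction returns a bit, zero by default, which selects the next state. There are four kinds of instruction.
\begin{itemize}
\item \emph{Basic} instructions write $\emptyset$, $X$, $X\pm\ell$, $X\cap Y$, $X\ominus Y$ or $X\sqcup Y$ into a register, where $X,Y$ are registers. They include an idle step.
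\item The \emph{free} instructions \Fill\ and \Thin\ may write any $\ell$-pattern into their target register. They are meant to produce a pattern without long gaps and to erase points at random, respectively.
\item \Poll\ returns a bit and changes nothing. It is meant to tell a filled register from an empty one.
\item \emph{Flag} instructions set, clear or test a flag, or treat the flag word as a controller state $c$. \Fetch\ replaces it by a code for the instruction of $c$, with a mark if $c$ belongs to the opening defined below. $\Next_b$ replaces it by the successor of $c$ for the bit $b$.
\end{itemize}
There are $2g$ memory registers, a storage register $Z$, a display register $D$ and a fixed number of work registers. Thus $r=2g+O(1)$.

Put $J=120$ and $M=r+3J+4$. For $1\le a\le r$ and $u=(u_1,u_2)\in\{1,\dots,M\}^2$ choose distinct positive even integers $d_{a,u}$ such that different ordered pairs of them have different nonzero differences. The greedy choice makes them polynomial in $r$. Set $Q=2(\max d_{a,u}+1)$ and $\ell'=Q\ell$. Note that $Q>4rM^2$.

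Primes will denote operations at scale $\ell'$. They can be performed at scale $\ell$: one obtains $X\ominus'Y$ by applying $\ominus(Y+j\ell)$ to $X$ for all $|j|<Q$, and $X\sqcup'Y=X\sqcup(Y\ominus'X)$. Applying $\ominus(X+j\ell)$ to $X$ for $0<|j|<Q$ gives the \emph{pruned} set $\pr X$. It consists of the points of $X$ with no other point of $X$ closer than $\ell'$, and so is an $\ell'$-pattern. We also define
\begin{eqnarray}
\spr X&=&\bigsqcup_{|j|\le3Q}(X+j\ell),\qquad \Enc(X_1,\dots,X_r)=\bigsqcup_{a,u}(X_a+\ell d_{a,u}),\\
\Dec_aZ&=&\pr\bigsqcup_{u_1}\bigcap_{u_2}(Z-\ell d_{a,u}).
\end{eqnarray}
Each of these is computed by polynomially many basic instructions using a fixed number of work registers. The \emph{spread} $\spr X$ satisfies
\begin{equation}
\dist(x,X)\le3\ell'\ \Rightarrow\ \dist(x,\spr X)\le2\ell,\qquad
\dist(x,X)\ge4\ell'\ \Rightarrow\ \dist(x,\spr X)\ge4\ell.\label{eq:spread}
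\end{equation}
We shall also need the constants
\begin{equation}
\omega=10^{-100},\qquad w=\min\{n:(1-p_1)^n\le1/(10Q)\},\qquad\kappa=\tfrac12p_1^{w},\qquad\kappa_0=\tfrac12p_1^{22w},
\end{equation}
and the least integer $R$ with $(1-\kappa)^R\le\omega^{400}$. For fixed $p_1$, $R$ is polynomial in $Q$.

The program runs in \emph{periods} of $U$ steps. Each period simulates one step of an identical \emph{upper} machine at scale $\ell'$. The upper registers are encoded in $Z$. The upper controller word and flag word are kept in the memory registers, one bit in each. To \emph{store} a bit, the program applies \Fill\ for $1$ or writes $\emptyset$ for $0$, and then idles for ten steps. To \emph{load} a bit, it polls the register, copies the answer to a flag, and stores it again. We write $\Thin(X)$ for the result of \Thin\ on a copy of $X$, and $W,Y,Z'$ for work registers.

Period $0$ begins with the \emph{opening}: \Fill\ $W$, idle for $U/4$ steps, and set $D\leftarrow W\cap\Thin(W)$. Every period then proceeds as follows.
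\begin{itemize}
\item[(a)] Load the upper flag word, merely to renew it. Load the upper controller word, apply \Fetch, and test the flags to learn the upper instruction $I'$ and its mark.
\item[(b)] If the upper machine has finished its opening, set $D\leftarrow\spr\Dec_DZ$.
\item[(c)] If $I'$ is a flag instruction, load the upper flag word, execute $I'$ and store the flags. If $I'$ polls register $a$, \emph{relay} it by polling a work register set to $\spr\Dec_aZ$. If $I'$ thins register $a$, relay it by $Y\leftarrow\Thin(\Dec_aZ)$. If $I'$ is \Fill, merge the outputs of six \Fill\ instructions into $W$, idle for $U/4$ steps, set $Y\leftarrow\emptyset$, and perform $R$ \emph{rounds} of
\begin{equation}
Y\leftarrow Y\sqcup'\pr\big(W\cap\Thin(W)\big).\label{eq:round}
\end{equation}
Let $b$ be the bit returned by the flag instruction or the relayed poll, and $0$ in the other cases.
\item[(d)] Load the upper controller word, apply $\Next_b$, and store it.
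\item[(e)] \emph{Rewrite} $Z$. Set $Z'\leftarrow\emptyset$ and make one \emph{pass} for each pair $(a,u)$. A pass computes afresh, from $Z$ and $Y$, the content $X_a'$ of upper register $a$ after $I'$. It prunes this set twice, shifts it by $\ell d_{a,u}$ and merges it into $Z'$. For the target of \Fill\ take $X_a'=\pr Y$, and for the target of \Thin\ take $X_a'=Y\cap\Dec_aZ$. Finally set $Z\leftarrow Z'$.
\item[(f)] Idle until the period has lasted $U$ steps.
\end{itemize}
Take $U\ge4000Q$, divisible by $4$, and at least four times the length of the program without the two long idle stretches and (f). The number of controller states is then polynomial in $g$. We fix $g$ so large that this number is at most $2^g$. There is no circularity: the program uses only the names \Fetch\ and $\Next_b$, and their action is defined once the program has been written.

The \emph{ideal run} is the sequence of control words $\gamma(s)$, consisting of controller state and flags, instructions $I(s)$, and returned bits $b_s$ defined by two conventions. A poll of a memory register returns the bit last stored there, or $0$ if there is none. The poll relayed in period $s$ returns $b_s$. This is a valid recursion, because that poll occurs at a step later than $s$. By induction, the stored words at the start of period $s$ form $\gamma(s)$, and the period simulates $I(s)$. Thus the upper machine executes the same sequence of instructions as the lower one.

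\subsubsection{Levels and faults}

Put $\ell_n=Q^n$ and $\tau_n=U^n$. Let $X^0(\nu)$, $\nu=0,1,\dots$, be any sequence of register contents at scale $1$, initially empty. Define the contents at \emph{level} $n+1$ by $X_a^{n+1}(s)=\Dec_aZ^n(sU)$. Step $s$ of level $n$ occupies the level-0 steps in $[s\tau_n,(s+1)\tau_n)$.

The level-$n$ \emph{block} $(y,s)$ consists of the cells $[y\ell_n,(y+1)\ell_n)$ during step $s$; its position is $y\ell_n$. It is \emph{faulty} if on these cells $X^n(s+1)$ is not the result of applying $I(s)$ to $X^n(s)$. The target of a free instruction is exempt from this comparison. Two blocks of one level are \emph{far} if $|y-y'|>110$ or $|s-s'|\ge3$.

Suppose that a set of \emph{bad} level-0 blocks is given, containing all the faulty ones. A level-$(n+1)$ block $(y,s)$ is bad if periods $s-1$ and $s$ of level $n$ contain two bad blocks that are far from each other and within $50\ell_{n+1}$ of $y\ell_{n+1}$.

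A \emph{probe} $(x,\nu,h)$ is \emph{exposed} if, for some $n\le h$, a bad level-$n$ block lies within distance $50\ell_{n+1}$ of $x$ and within time $4\tau_{n+1}$ of $\nu$. A family of probes is \emph{admissible} if, for each $n$, those with $h\ge n$ lie in distinct level-$n$ steps.

\begin{proposition}\label{prop:faults}
(a) At every level, every faulty block is bad.
(b) Suppose the bad level-0 blocks are $\epsilon$-rare. Then a given level-$n$ block is bad with probability at most $(A\epsilon)^{2^n}$, and the exposures of any admissible family are $\delta$-rare. Here $A$ depends only on $Q,U$, and $\delta$ depends only on $\epsilon,Q,U$ and tends to $0$ with $\epsilon$.
\end{proposition}
The proof is in Appendix~\ref{app:faults}. We now fix $\epsilon\le\omega$ so small that
\begin{equation}
A\epsilon<1,\qquad5QR\,\delta\le\omega^{400},\qquad\delta\le\kappa_0/100.\label{eq:eps}
\end{equation}
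Next we fix $\epsilon_1\le\min(\omega,\kappa_0/100)$ with $3\epsilon_1^{1/15}\le\epsilon$, and $k$ with $3^{-(k-1)/2}\le\epsilon_1/2$. All choices so far depend only on $p_1$.

\subsubsection{The Boolean function}

Time is cut into \emph{frames} $[\nu B,(\nu+1)B)$, one for each level-0 step. The position of a time within its frame is its \emph{phase}. The first input of a site is its \emph{parent}, and the other $k-1$ inputs are its \emph{voters}.

The \emph{chain} through a site $v_0$ is the sequence $(v_j)$ in which $v_{j-1}$ is the parent of $v_j$. To define it for $j>0$ we attach new sites with independent voter subtrees, which does not affect $v_0$. In frame $\nu$, site $v_j$ holds the five cells $x$ with $5j\le x+\nu<5j+5$. We call $x+\nu$ the \emph{place} of the cell. The cells held by $v_j$ in frame $\nu+1$, and their neighbors, were all held by $v_{j-1}$ or $v_j$ in frame $\nu$. Information therefore needs to flow in one direction only.

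A \emph{symbol} $\zeta=(\gamma,X^+,X^-,\sigma)$ consists of a control word, the contents of all registers on five cells in two \emph{banks}, and a sign. Its reflection is $\bar\zeta=(\gamma,X^-,X^+,-\sigma)$. If the instruction of $\gamma$ is a poll, the \emph{report} of $\zeta$ is $1$ when the polled register has a point among the five cells in either bank, and $0$ otherwise. The \emph{proposal} of $\zeta$ is the control word that follows $\gamma$, with the report used as the answer to the poll.

Each symbol has a codeword $\Phi(\zeta)\in\{-1,1\}^B$ with the following properties.
\begin{itemize}
\item[(W1)] $\Phi(\bar\zeta)=-\Phi(\zeta)$, and the entries of $\sigma\Phi(\zeta)$ have mean at least $1/3$.
\item[(W2)] Distinct codewords differ in at least $B/10$ entries. So do any two length-$B$ segments of concatenated codewords that start at different phases.
\end{itemize}

Set $L=3B$. Each site $v$ computes a \emph{plan} $\pi_v(t)$ from its own previous $L$ spins, and normally $\alpha$ outputs the plan. The exception lets the site record its inputs. For an integer $\lambda$ and $1\le j\le k$, \emph{trigger $j$} occurs at time $t$ if the spins
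\begin{equation}
S_v(t-\lambda-j-1)\ne S_v(t-\lambda-j)=\dots=S_v(t-1)\ne S_v(t)\label{eq:trigger}
\end{equation}
are all non-blank and related as shown. In that case $\alpha$ outputs the present value of input $j$.

The \emph{score} of a word $y$ for input $j$, on a window of $B$ consecutive times, is $\sum S_v(t+1)y(t)$ over the times in the window with trigger $j$. The score for the site itself is $\sum S_v(t)y(t)$ over the window. In both sums we omit the first $\lambda'=\lambda+k+2$ times and the last time.

In frame $0$ the plan is the codeword of the symbol with control word $\gamma(0)$, empty banks and sign $S_v(0)$. Afterwards $\pi_v(t)$ is computed in three stages.
\begin{enumerate}
\item For $t<3B$ the site knows the phase. Later it finds, for each voter, the best-scoring segments of concatenated codewords on the window $(t-2B,t-B]$. If these have a common phase, the voter supports that phase. The site adopts the phase supported by a strict majority of the voters.
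\item It reads the symbols of its inputs and of itself in the preceding frame, taking in each case the best-scoring codeword. A tie leaves the symbol unread.
\item It forms a new symbol, and $\pi_v(t)$ is the entry of its codeword at the present phase. The control word is the proposal of a strict majority of the voters. Both banks are updated from the symbols of the site and its parent, by the instruction in the site's own symbol, at scale $1$. If either symbol is unread, the banks are left empty. The sign is $\pm1$ if the new register $D$ is nonempty in bank $\pm$ only. Otherwise it is the site's last spin in the preceding frame.
\end{enumerate}
At this level \Fill\ writes all five cells. For \Thin, each of the five new cells is assigned its own fixed group of $w$ consecutive spins of the site in the preceding frame. The \emph{coin} of the cell in bank $\pm$ is $1$ if all these spins equal $\pm1$, and $0$ otherwise. A point is kept exactly when its coin is $1$. Whenever a required majority is lacking, the plan is the site's latest spin.

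Reversing a site's history preserves its triggers and reflects every symbol it reads. Hence $\alpha$ is odd.

Let $\G_j$ be the $\sigma$-field generated by the noise in the subtree rooted at $v_j$.

\begin{proposition}\label{prop:read}
For all sufficiently large $\lambda$, and then all sufficiently large $B$, codewords satisfying (W1) and (W2) exist. Moreover there are events, called \emph{accidents}, one for each site and frame, with the following properties for all $p\in[p_1,p_2]$ and all initial states.
\begin{itemize}
\item[(a)] Suppose $v$ has no accident in frame $\nu+1$. Then in stage 1 it correctly finds the phase of every voter whose plan in frames $\nu-1$ and $\nu$ consists of codewords. Given the correct phase, it correctly reads every input, and itself, whose plan in frame $\nu$ is a codeword.
\item[(b)] An accident at $v$ is determined by the subtree of $v$. Given $\G_j$, the accidents at the sites $v_{j'}$, $j'\ge j+2$, are $(\epsilon_1/2)^2$-rare.
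\item[(c)] In every frame, the mean of $S_v-\rho\pi_v$ has expected absolute value at most $\rho\kappa_0/20$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:read}. Fixing such $\lambda$ and $B$ completes the definition of $\alpha$.

\subsubsection{Stability of the vote}

A site is \emph{in step} in frame $\nu$ if its plan throughout the frame is the codeword of a symbol with control word $\gamma(\nu)$. It is \emph{sound} if, in addition, its report equals $b_\nu$ whenever $I(\nu)$ is a poll. All sites are sound in frame $0$.

An \emph{incident} occurs at $(v,\nu+1)$ if $v$ has an accident in that frame, or if at least half of its voters are unsound in one of the frames $\nu-1$ and $\nu$. By Proposition~\ref{prop:read}(a), a site without an incident is in step.

For either bank, define $X^0(\nu)$ on a chain by the symbols that its sites plan in frame $\nu$. A site whose plan is not a codeword contributes empty cells. If $v_j$ holds the cell $x$ in frame $\nu+1$, declare the block $(x,\nu)$ bad when there is an incident at $(v_j,\nu+1)$, $(v_j,\nu)$ or $(v_{j-1},\nu)$. On all other blocks $I(\nu)$ is executed exactly as described, including \Fill\ and \Thin. We aim to prove:
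\begin{itemize}
\item[(H)] Given $\G_j$, the bad level-0 blocks at places $\ge5j+20$ are $\epsilon$-rare. This holds for every $j$.
\end{itemize}
Taking $j$ far enough upstream and averaging shows that (H) also gives the unconditional bound.

Say that a level-$n$ \Fill\ step \emph{fails at $x$} if the pattern it writes has no point within $2\ell_n$ of $x$.

\begin{proposition}\label{prop:fill}
Assume (H).
\begin{itemize}
\item[(a)] Fix a bank and a level $n$. For distinct \Fill\ steps $s$ and arbitrary cells $x_s$, the failures at $x_s$ are $\omega$-rare. This also holds given $\G_j$, provided $x_s+s\tau_n\ge5j+20+10\tau_n$ for all these steps.
\item[(b)] For all large $n$ and all $x$, the following event $E(n,x)$ has probability at least $\kappa_0$. From the end of the opening until it is next written, the level-$n$ register $D$ has a point within $2\ell_n$ of $x$ in bank $+$, and none within $5\ell_n$ of $x$ in bank $-$.
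\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:fill}. Correct voting makes the machine work. The next proposition closes the loop by showing that a working machine makes the votes correct.

\begin{proposition}\label{prop:loop}
For $p\in[p_1,p_2]$, every initial state and every chain, the incidents at the sites $v_{j'}$, $j'\ge j+2$, are $\epsilon_1$-rare given $\G_j$. Moreover (H) holds.
\end{proposition}
\begin{proof}
We use induction on time. Frame $0$ has no incidents. Suppose the claim about incidents holds on all chains for frames up to $\nu_*$.

Each bad block has one of three causes, and each cause is shared by five blocks. By (R1) and (R2), the bound in (H) holds for steps before $\nu_*$, with constant $3\epsilon_1^{1/15}\le\epsilon$. Declare all later level-0 blocks not bad. Propositions~\ref{prop:faults} and~\ref{prop:fill}(a) then apply to everything completed by frame $\nu_*$.

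We first bound the unsoundness of a site $v_0$ in frames up to $\nu_*$. Its middle cell in frame $\nu$ is $x_\nu=2-\nu$. A poll in frame $\nu$ is obtained by successive relays from a poll of a memory register at some level $h$, which we call its \emph{height}. Each poll is relayed to exactly one frame, so the probes $(x_\nu,\nu,h)$ are admissible.

Suppose this probe is not exposed. The last store to the memory register took place between $11$ and $2U$ level-$h$ steps before the poll, and the register has not changed near $x_\nu$ since then. If $b_\nu=0$, the register is empty within $4\ell_h$ of $x_\nu$ in both banks. This includes the case of a register never yet written. Applying (\ref{eq:spread}) at each relay shows that the report is $0$. If $b_\nu=1$, the same argument gives the report $1$, unless the storing \Fill\ failed at $x_\nu$ in bank $+$.

Each stored bit is polled at most once, so different polls of one height refer to different \Fill\ steps. A step $s$ used at height $h$ satisfies $x_\nu+s\tau_h\ge-3\tau_{h+1}$. Whether it fails is determined by the cells within $5\ell_h$ of $x_\nu$ at the end of that step, and these have places at most $2-5\tau_h$. Hence, for $h\ge2$ and $j=\lfloor-4\tau_h/5\rfloor$, the failures of height at least $h$ are $\G_j$-measurable, while Proposition~\ref{prop:fill}(a) applies given $\G_j$ to those of height at most $h-2$. Condition successively on decreasing heights of one parity and use (R1). This shows that all these failures are $\omega^{1/2}$-rare.

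Unsoundness requires an incident, an exposure or such a failure. By (R2) it is $\theta$-rare with
\begin{equation}
\theta=\epsilon_1^{1/3}+\delta^{1/3}+\omega^{1/6}<3^{-8}.
\end{equation}

Now consider a site and $f$ frames up to $\nu_*+1$, in each of which the voters cause an incident. For each frame and each voter, record that it was sound in both preceding frames, or else name one in which it was not. There are at most $3^{(k-1)f}$ such records. Each contains at least $(k-1)f/4$ distinct pairs of a voter and an unsound frame. The voters have disjoint subtrees, so the total probability is at most
\begin{equation}
3^{(k-1)f}\theta^{(k-1)f/4}\le3^{-(k-1)f}.
\end{equation}
The voter subtrees of different chain sites are disjoint from each other and from the upstream chain. These bounds therefore multiply along the chain, also given $\G_j$. Combining them with Proposition~\ref{prop:read}(b) by (R2), the incidents up to frame $\nu_*+1$ are rare with constant $3^{-(k-1)/2}+\epsilon_1/2\le\epsilon_1$.
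\end{proof}

\subsubsection{Spin-glass order}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $v_0$ be the root and let $\nu$ be large. The level-0 register $D$ in frame $\nu$ was last written in part (b) of some period, from the level-1 register $D$. Continue upwards in this way until a level $n(\nu)$ is reached whose register $D$ was last written in the opening. The function $n(\nu)$ is determined by the ideal run. It is nondecreasing, tends to infinity, and is $O(\log\nu)$.

Fix $K$, and consider $K$ consecutive frames, starting at $\nu_0$, on which $n(\nu)$ has a constant large value $n$ with $\ell_n\ge K$. Let $E=E(n,x_{\nu_0})$. On $E$, for each of these frames, the level-$n$ display is within $3\ell_n$ of $x_\nu$ in bank $+$ and at least $4\ell_n$ away in bank $-$.

At each level $n'<n$, the period that wrote the relevant value of $D$ began less than $4\tau_{n'+1}$ before $\nu$. Suppose the probe $(x_\nu,\nu,n-1)$ is not exposed and there is no incident at $(v_0,\nu)$. Then (\ref{eq:spread}) shows that $D$ is nonempty on the five cells of the root in bank $+$ only. The root therefore plans a symbol with $\sigma=+1$.

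Write $\bar\pi_\nu$ and $\bar S_\nu$ for the means of the root's plan and spin over frame $\nu$. By (W1) and Propositions~\ref{prop:fill}(b) and~\ref{prop:loop},
\begin{equation}
\E[\1_E\,\bar\pi_\nu]\ge\tfrac13\kappa_0-\tfrac43(\delta+\epsilon_1)\ge\tfrac14\kappa_0.
\end{equation}
Proposition~\ref{prop:read}(c) then gives $\E[\1_E\,\bar S_\nu]\ge\rho\kappa_0/5$. Average over the frames and use the Cauchy--Schwarz inequality. For a window of $T$ times contained in such a stretch of frames,
\begin{equation}
\E\Big[\Big(\frac1T\sum_{t=0}^{T-1}S_{v_0}(t_w+t)\Big)^2\Big]\ge\Big(\frac{\rho\kappa_0}5-\frac{4B}T\Big)_+^2.
\end{equation}
For fixed $T$, the excluded values of $t_w$, where $n(\nu)$ is small or changes within the window, have density zero. All bounds are uniform in the initial state. Inserting this in (\ref{eq:q}) gives $q\ge q_0=(1-2p_2)^2\kappa_0^2/25$.
\end{proof}

\section{Discussion\label{sec:discussion}}

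Full asymmetry and positive noise do not by themselves exclude SG order. They exclude it for memoryless balanced functions, but a finite memory can restore it. Two other features of the memoryless theory~\cite{MS} are lost as well. First, the equality of $q$ and the stationary overlap fails, since Theorem~\ref{thm:main} gives $q>0=C_{12}$ for $m(0)=0$. Second, $k$ depends only on $p_1$, while $p_2$ can be arbitrarily close to $1/2$. For such $k$, no noise threshold below $1/2$ excludes SG order for all memory lengths.

The result also limits the approximations sought in~\cite{MS}. A natural way to close (\ref{eq:GFA}) is to replace the trajectory law by a Markov chain of finite order $d$. Suppose the chain respects the spin-flip symmetry and has transition probabilities at least $p$, as the true conditional probabilities do. The coupling used for part (i) then gives $|C(t,s)|\le(1-(2p)^d)^{\lfloor|t-s|/d\rfloor}$. Every such closure predicts $q=0$ for our network, however large $d$ is.

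The example has clear limitations. The function is engineered, the constants are enormous, and we make no claim about threshold rules or other natural models. The order resembles that of a Mattis glass~\cite{Mattis}: after the signs are removed, it consists of domains of growing length along the chains. We claim neither frustration nor replica symmetry breaking. The construction uses the common starting time. It also takes its coins from the thermal noise, so a given function is only shown to work for $p\ge p_1$.

It remains open whether a single step of memory, $L=1$, can produce an SG phase, and whether one function can do so at all sufficiently small $p$. It would also be interesting to find how long the ordered state survives when $N$ is finite.

\appendix

\section{Correction of faults\label{app:faults}}

Here we prove Proposition~\ref{prop:faults}. Write $\ell=\ell_n$ and $\ell'=\ell_{n+1}$.

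\emph{Locality.} The value of $\Dec_aZ$ at a cell depends only on $Z$ within $2\ell'$, and that of $\spr X$ only on $X$ within $10\ell'$. Every pass starts afresh from $Z$ and $Y$, and each of the $rM^2<Q/4$ merges adds $\ell$ to the range of dependence. The result of a rewrite at a cell thus depends only on $Z$, $Y$ and faults within $7\ell'$. Treat the content of $Y$ at the start of a rewrite as given. Two successive rewrites followed by decoding then involve only cells within $17\ell'$ of a given upper block. We may therefore ignore faults more than $50\ell'$ away.

\emph{Decoding.} Let $X_1,\dots,X_r$ be $\ell'$-patterns, and allow one register other than $a$ to have two versions. Suppose $Z$ is formed by merging the translates $X_b+\ell d_{b,u}$, each taken from one of the versions of $X_b$. Allow one translate to be replaced by an arbitrary $\ell'$-pattern. Allow also $2J$ stray points to be added, and $J$ points to be deleted, along the way. We claim that $\Dec_aZ=X_a$.

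Fix a cell $x$ and call the $M^2$ cells $x+\ell d_{a,u}$ its \emph{slots}. They are at least $2\ell$ apart and span less than $\ell'/2$. Each of the at most $r+1$ patterns has at most one point $y$ with $|y-x|<\ell'/2$, and only such a point has translates closer than $\ell$ to a slot. The differences of the $d_{b,u}$ are even, and the nonzero ones are distinct. Hence the translates of $y\in X_b$ coincide with at most one slot, unless $b=a$ and $y=x$. Likewise they come closer than $\ell$ to at most one slot, unless $b=a$ and $|y-x|<\ell$. The arbitrary pattern and each stray point also affect at most one slot.

If $x\notin X_a$, at most $r+2+2J<M$ slots are occupied, so no row $u_1$ is complete. If $x\in X_a$, a slot can be empty only because its translate was replaced, its point was deleted, or a nearby point blocked the merge. This accounts for at most $1+J+(r+2+2J)<M$ slots, so some row is complete. The row intersections in $\Dec_a$ are thus subsets of $X_a$ whose union is $X_a$. Merging and pruning do not change this union, which proves the claim.

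\emph{Part (a).} We use induction on the level. Suppose the level-$(n+1)$ block $(y,s)$ is not bad. The faulty level-$n$ blocks near it in periods $s-1$ and $s$ then lie in a single \emph{burst}, covering at most $111$ adjacent blocks and three consecutive steps.

If period $s$ contains no such fault, it sets $Z=\Enc(X')$, where $X'$ is the correct result computed from the decoded contents at its start. By the claim, the upper block is not faulty.

Otherwise the rewrite of period $s-1$ was free of faults, because that period ends with idle steps. Before the burst we thus have $Z=\Enc(X)$ for some $\ell'$-patterns $X$. For $s=0$ this holds with empty patterns.

Compare the actual run with one in which the steps of the burst are executed correctly, with the same outputs of free instructions. At the end of the burst they differ only on an interval of length less than $J\ell$. We may thus regard the burst as a single alteration at that moment, which deletes at most $J$ points from each register and adds at most $J$. By the claim, $Z$ decodes to $X$ throughout, until it is overwritten. In particular $X^{n+1}(s)=X$.

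Every pass other than the one in progress at the alteration therefore computes the correct $X_b'$. The only exception is the target of a free instruction, which may have two versions because $Y$ may have been altered.

Consider the pass in progress. If the alteration precedes its second pruning, that pruning is exact and yields an $\ell'$-pattern. Otherwise the first pruning was exact, and afterwards the set is only reduced and shifted, apart from at most $J$ added points. In both cases the pass contributes an $\ell'$-pattern and at most $J$ stray points. At most $J$ further points are added to $Z'$ or to the final $Z$, and at most $J$ are deleted. The claim now gives $X_a^{n+1}(s+1)=X_a'$ for every register $a$ that is not the target of a free instruction.

\emph{Part (b).} Whether the level-$n$ block $(y,s)$ is bad depends only on level-0 blocks within $51\ell_n$ of $y\ell_n$ and at times in $[(s-2)\tau_n,(s+1)\tau_n)$. Far blocks therefore depend on disjoint sets.

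Let $A=[2U(100Q+1)]^2$. By induction, a bad level-$n$ block has a witness consisting of $2^n$ distinct bad level-0 blocks, and there are at most $A^{2^n-1}$ possible witnesses. Hence pairwise far level-$n$ blocks are bad in an $(A\epsilon)^{2^n}$-rare way.

Take $f$ probes of an admissible family, and assign to each a level and a block that exposes it. There is a constant $A_1$, depending only on $Q$ and $U$, such that each probe has at most $A_1$ possible blocks at each level. By admissibility we can also choose $A_1$ so that, if $f_n$ probes are assigned to level $n$, at least $f_n/A_1$ of their blocks are pairwise far. The assignment then has probability at most $(A\epsilon)^{2^nf_n/A_1}$, for each $n$. Take the geometric mean of these bounds with weights $\frac13(\frac23)^n$ and sum over assignments. The result is at most $\delta^f$, where
\begin{equation}
\delta=A_1\sum_{n\ge0}(A\epsilon)^{(4/3)^n/(3A_1)}.
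\end{equation}
This tends to $0$ with $\epsilon$. The argument holds for any law, including a conditional one, under which the level-0 blocks involved are $\epsilon$-rare.

\section{Reading the inputs\label{app:read}}

Here we prove Proposition~\ref{prop:read}. The number of symbols does not depend on $\lambda$ or $B$.

\emph{Codewords.} For one symbol of each pair $\{\zeta,\bar\zeta\}$ choose independent entries with mean $\sigma/2$, and set $\Phi(\bar\zeta)=-\Phi(\zeta)$. Corresponding entries of distinct codewords differ independently, each with probability at least $3/8$.

Two segments with different phases compare entries whose positions in the frame are related by a nontrivial cyclic shift. At least $B/3$ of these comparisons can be chosen to involve disjoint pairs of positions. They are independent, and each shows a difference with probability at least $3/8$. There are $O(B)$ segments, so Hoeffding's inequality and a union bound give (W1) and (W2) for large $B$.

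\emph{Accidents.} Write $vj$ for input $j$ of $v$, and put
\begin{equation}
\chi_0(t)=S_v(t)\pi_v(t),\qquad\chi_j(t)=\1[\text{trigger $j$ at $t$}]\,S_v(t+1)\,\pi_{vj}(t).
\end{equation}
Consider the windows that $v$ uses in frame $\nu+1$ when its phase is correct. For two words separated as in (W2), let $\Delta$ be the set of retained times of a window at which they differ. For large $B$ we have $|\Delta|\ge B/11$. An accident is the event that $\sum_{t\in\Delta}\chi_j(t)\le0$ for some such window, some such $\Delta$ and some $0\le j\le k$.

If one of the two words is the true plan, its score exceeds that of the other by twice this sum. This proves (a). The number of sums involved is polynomial in $B$.

Let $\F_t$ be generated by all noise strictly upstream of the inputs of $v$, and by the spins of $v$ and its inputs up to time $t$. Each new spin of these sites takes either value with conditional probability at least $p$. Take $\lambda$ so large that $(1-p_1)^{\lambda-1}\le1/4$.

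Fix $j\ge1$ and condition on $\F_{t-\lambda-j}$. A trigger requires a change of sign, so none occurs inside the run (\ref{eq:trigger}) after its first time. The plan of $v$ depends only on its own spins. Whether trigger $j$ occurs at $t$ is therefore determined by the further noise of $v$ alone, and is independent of the further evolution of the input.

The input itself has a trigger at time $t-1$ with conditional probability at most $(1-p)^{\lambda-1}\le1/4$. Otherwise it outputs its plan. Hence $S_{vj}(t)\pi_{vj}(t)$ has conditional mean at least $\rho/2$, and the noise in the recording contributes a further factor $\rho$. Finally, trigger $j$ has probability at least $p^{\lambda'}$ given $\F_{t-\lambda'}$. Thus
\begin{equation}
\E[\chi_j(t)\mid\F_{t-\lambda'}]\ge\tfrac12\rho^2p^{\lambda'}.
\end{equation}
The same bound holds for $j=0$, where the conditional mean is at least $\rho/2$.

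The variable $\chi_j(t)$ is bounded and $\F_{t+1}$-measurable. Split $\Delta$ into residue classes modulo $\lambda'+1$ and apply Azuma's inequality to each class. Given the past up to the start of frame $\max(\nu-1,0)$, an accident in frame $\nu+1$ then has probability at most $e^{-cB}$ for large $B$. The constant $c>0$ is uniform over $p\in[p_1,p_2]$.

These bounds multiply for frames at least three apart. They also multiply for chain sites at least two apart, since the subtree of $v_{j}$ lies strictly upstream of the inputs of $v_{j+2}$. By (R1) the accidents are $e^{-cB/6}$-rare given $\G_j$, which proves (b) for large $B$.

Triggers are more than $\lambda$ steps apart, and at all other times $S_v-\rho\pi_v$ is a martingale difference. The expectation in (c) is therefore at most $2/\lambda+O(B^{-1/2})$. Taking $\lambda$ and then $B$ large proves (c).

\section{Generation of patterns\label{app:fill}}

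Here we prove Proposition~\ref{prop:fill}.

\emph{Thinning.} A level-$n$ \Thin\ step is relayed to a single level-0 step $\nu$. Let $y$ belong to its register. Suppose that the probe $(y,\nu,n-1)$ is not exposed or, for $n=0$, that the block $(y,\nu)$ is not bad. Then $y$ is kept exactly when its coin in step $\nu$ is $1$. This follows by induction on $n$: the period runs without faults near $y$, passes $y$ to the lower \Thin, and writes $Y\cap\Dec_aZ$.

Reveal the noise site by site along the chain. At each site, reveal first the voter subtrees and then the site's own spins in order of time. Whatever has been revealed before, a coin equals $1$ with probability between $p_1^w$ and $1/(10Q)$.

\emph{Part (a).} We use induction on the level. At level $0$ a failure at $x$ requires the block at $x$ to be bad, and $\epsilon\le\omega$.

Consider a \Fill\ step $s$ of level $n+1$ and a cell $x$. Let $\nu_0$ be the frame at which its long idle stretch begins. Let $V$ be the set of points of the level-$n$ register $W$ within $2\ell_{n+1}$ of $x$ at that time, so that $|V|\le5Q$. If $V$ has a point within $3\ell_n$ of $x$, let $y$ be the leftmost one.

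The \Thin\ of round $i$ is relayed to a level-0 step $\nu_i$. Call the round \emph{won} if in that step the coin of $y$ is $1$ and the coins of all other points of $V$ are $0$. The \Fill\ can fail at $x$ only for one of three reasons:
\begin{itemize}
\item[(F1)] all six level-$n$ \Fill\ steps that form $W$ fail at $x$;
\item[(F2)] the probe $(x,s\tau_{n+1},n)$ is exposed;
\item[(F3)] $y$ exists, and either no round is won or some probe $(y',\nu_i,n-1)$ with $y'\in V$ is exposed.
\end{itemize}
Indeed, without (F2) the period has no level-$n$ faults near $x$. Without (F1) as well, $y$ exists. Without (F3), in some round $y$ is the only point of $W\cap\Thin(W)$ within $2\ell_{n+1}$ of $x$, so it survives pruning. After this round $Y$ has a point within $\ell_{n+1}+3\ell_n\le2\ell_{n+1}$ of $x$. Near $x$, the rounds (\ref{eq:round}) never remove points from $Y$ and keep it an $\ell_{n+1}$-pattern. The rewrite therefore preserves that point.

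Over distinct steps $s$, (F1) is $\omega^6$-rare by induction, and (F2) is $\delta$-rare by Proposition~\ref{prop:faults}(b).

For (F3) there is a difficulty: $V$ is random, and could be correlated with later faults. The idle stretch removes it, because during that stretch the cells drift onto fresh sites. Put $\tau=\tau_{n+1}$ and $z=x+\nu_0$, and recall that $U\ge4000Q$. The set $V$ is determined by places up to $z+\tau/100$. The coins, and the level-0 blocks that decide the exposures in (F3), lie at places in $[z+\tau/5,z+2\tau]$.

Group the steps into bins $z\in[z_1,z_1+\tau/10)$. For one bin, condition on $\G_j$ with $j=\lfloor(z_1+0.15\tau)/5\rfloor$. This fixes $V$ and $y$ for every step of the bin, and (H) still applies to all blocks relevant to (F3).

The coins of different rounds and steps use disjoint groups of spins. By the conditional bounds above, the events that they take their winning values dominate independent trials, in which a round is won with probability at least
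\begin{equation}
p_1^w\big(1-1/(10Q)\big)^{5Q}\ge\kappa.
\end{equation}
Losing all rounds is thus $(1-\kappa)^R$-rare. Each step has at most $5QR$ probes, and choosing one probe per step gives an admissible family. Exposure is thus $5QR\delta$-rare. By (\ref{eq:eps}) and (R2), (F3) is $2\omega^{200}$-rare within a bin.

The outcomes in a bin are determined by places below $z_1+2.2\tau$. We may therefore condition successively on bins whose indices are congruent modulo $30$. By (R1), (F3) is rare with constant $(2\omega^{200})^{1/30}\le\omega^6$.

By (R2), the failures are rare with constant $\omega^2+\delta^{1/3}+\omega^2\le\omega$. All lower steps, bins and blocks used here lie at places above $x+s\tau-5\tau$. The proof therefore also holds given $\G_j$ under the stated condition.

\emph{Part (b).} Consider the opening at level $n$. With probability at least $1-\omega$, its \Fill\ does not fail at $x$ in bank $+$. Let $V$ be the set of points of $W$, in either bank, within $5\ell_n$ of $x$ at the start of the idle stretch. Then $|V|\le22$.

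As above, we can condition on a $\sigma$-field $\G_j$ that fixes $V$ and lies upstream of the coins and blocks used by the subsequent \Thin. With conditional probability at least $p_1^{22w}=2\kappa_0$, all spins in the groups assigned to $V$ equal $+1$. The coins are then $1$ in bank $+$ and $0$ in bank $-$. The probability that one of the corresponding probes is exposed is at most $22\delta$.

The register $D$ is next written within the first $U^2$ steps of level $n$. By Proposition~\ref{prop:faults}(b), the probability of a bad level-$n$ block within $50\ell_{n+1}$ of $x$ during these steps tends to $0$ as $n\to\infty$. Hence
\begin{equation}
\Pr[E(n,x)]\ge(1-\omega)(2\kappa_0-22\delta)-o(1)\ge\kappa_0
\end{equation}
for all large $n$, uniformly in $x$ and in the initial state.

\end{document}
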